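\documentclass{article}
\usepackage{amsmath,amssymb,hyperref}
\usepackage[left=2.8cm,top=2cm,bottom=2cm,right=2.8cm]{geometry}
\newcommand{\qed}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\par\medbreak}
\newcommand{\Proof}{\noindent{\bf Proof. }}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}_{N,k}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{How many topics can one network optimize in a nonlinear model of opinion dynamics?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract}: Reynolds and Torres constructed networks that maximize the mean equilibrium opinion of $N$ agents on one topic. We ask how many topics can share one asymptotically optimal network, when the conviction--stubbornness pairs are independent samples of a compactly supported positive law. Under a nondegeneracy condition, we prove a sharp threshold at $(\log N)/I^*$ topics, provided that the constant $I^*$, a minimal mutual information, is finite. For equal stubbornness and nonconstant convictions, $I^*$ is always finite, and it vanishes exactly for two-valued convictions. If moreover the convictions differ by a factor of at most five, the uniform complete graph is asymptotically optimal once the number of topics is much larger than $\log N$.\\

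\noindent{\bf AMS Subject Classification: 91D30, 94A17, 60F10}.

\section{Introduction}

A community seldom debates one matter at a time. Its members discuss many subjects through the same social ties, and two people who are close on one subject may be far apart on the next. A network designed to improve the collective opinion must therefore serve several purposes at once.

We study this situation in the nonlinear model
\begin{equation}\label{model}
x_i'=\sum_{j=1}^Na_{ij}(x_j-x_i)+\sigma_i(u_i-x_i)x_i,\qquad i=1,\dots,N.
\end{equation}
Here $u_i>0$ is the conviction of agent $i$ and $\sigma_i>0$ is its stubbornness. The connectivity matrix $A=(a_{ij})$ belongs to the set $\mathcal A$ of symmetric nonnegative matrices with zero diagonal. By Reynolds and Tudisco \cite{ReTu}, there is a unique positive equilibrium, and its coordinates lie in $[\min u_i,\max u_i]$. In Ecology, \eqref{model} is the multi-patch logistic equation \cite{EBMS}.

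Reynolds and Torres \cite{RT} looked for the matrix giving the highest mean opinion ({\bf HMO}). They found an explicit upper bound, the ideal equilibrium that would attain it, and a criterion for its attainability, which always holds for equal stubbornness. Their algorithm joins the agents in a path, in the order of their ideal opinions, so it produces a new network for each topic. This suggests our question: {\bf on how many independent topics can a single connectivity matrix reach the HMO?}

Call $\omega=(u,\sigma)$ a \emph{type}, and fix a probability $\nu$ on a compact rectangle $\Omega\subset(0,\infty)^2$. On topic $s=1,\dots,k$, agent $i$ has type $\omega_i^s$. The $Nk$ types are independent with law $\nu$, and every topic evolves by \eqref{model} with the same matrix. Let $\M_s(A)$ be the mean of the equilibrium $x^s$ of topic $s$, and put
$$
\HH=\sup_{A\in\mathcal A}\frac1k\sum_{s=1}^k\M_s(A).
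$$
The matrix is chosen after all types are known, with no restriction on the number or strength of its links.

We show that the critical number of topics is $(\log N)/I^*$, where $I^*$ is the least mutual information of an exchangeable pair of types with a prescribed drift. Below this number, one matrix asymptotically attains the bound of \cite{RT} on every topic. Above it, all matrices miss the bound on average by a fixed amount. The hypotheses are that $\sigma u$ is not constant and that $I^*<\infty$. Both hold for equal stubbornness and nonconstant convictions. In that case, if the convictions differ by a factor of at most five, as on a scale from $1$ to $5$, we also find the limit of $\HH$ for $k\gg\log N$.

The closest earlier results are those of \cite{RT}, which concern $k=1$. We know of no previous treatment of our question. Several topics on one network appear in linear models such as \cite{PPTF}, and Rocks et al.\ \cite{Rocks} studied numerically how many responses can be tuned into a flow or spring network. For the linear Friedkin--Johnsen model, a minimax optimality of the complete graph, with a different objective, is proved in \cite{GKT}. We borrow several tools: Stein's exchangeable pairs \cite{Stein}, the soft covering argument of Wyner and of Han and Verd\'u \cite{Wy,HV}, Kron reduction \cite{DB}, Lindeberg's replacement method \cite{Lin}, and layerwise Rademacher estimates of the kind used for neural networks \cite{BM}.

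Section \ref{s2} contains two estimates valid for all networks. Section \ref{s3} constructs a matrix shared by many topics, and Section \ref{s4} proves the threshold. Section \ref{s5} analyzes $I^*$ for equal stubbornness. Section \ref{s6} treats networks chosen without knowledge of the convictions, and Section \ref{s7} applies this to the regime beyond the threshold. Section \ref{s8} collects the conclusions.

\section{Upper bound for the HMO and approximate equilibria}\label{s2}

Write $f_\omega(x)=\sigma x(u-x)$ and $(Lx)_i=\sum_ja_{ij}(x_i-x_j)$, so that the equilibrium solves $(Lx)_i=f_{\omega_i}(x_i)$. Expectations of functions of one type refer to $\nu$. Logarithms are natural, and constants $C$ do not depend on $N$, $k$ or $A$. Define
$$
\rho=\sqrt{\frac{\E[\sigma u^2]}{\E[\sigma^{-1}]}},\qquad
z(\omega)=\frac u2+\frac\rho{2\sigma},\qquad
g(\omega)=-f_\omega(z(\omega))=\frac14\Big(\frac{\rho^2}\sigma-\sigma u^2\Big).
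$$
Then $\E g=0$, and $g$ vanishes almost surely if and only if $\sigma u$ is almost surely constant. The function $z$ and the number
$$
\M^*=\E z=\frac12\Big(\E u+\sqrt{\E[\sigma^{-1}]\,\E[\sigma u^2]}\Big)
$$
are the large-population limits of the ideal equilibrium and of the upper bound in \cite{RT}.

\begin{lemma}\label{square}
For every $A\in\mathcal A$, the equilibrium satisfies
$$
\frac1N\sum_ix_i=\frac1N\sum_i\Big(z(\omega_i)-\frac{g(\omega_i)}\rho\Big)-\frac1{\rho N}\sum_i\sigma_i\big(x_i-z(\omega_i)\big)^2.
$$
In particular, $\HH\le\M^*+o(1)$ in probability as $N\to\infty$, for any $k=k(N)$.
\end{lemma}

\Proof Since $f_\omega'(z)=-\rho$, we have
\begin{equation}\label{sq}
x+f_\omega(x)/\rho=z-g/\rho-\sigma(x-z)^2/\rho.
\end{equation}
Sum over the agents and use $\sum_i(Lx)_i=0$. The last assertion follows from the law of large numbers.
\qed

\begin{remark}
One cannot ask for exact optimality, even on two topics. Let $\sigma\equiv1$ and $N\ge2$. By \cite{RT}, the {\bf HMO} for a conviction vector $u$ forces $x_i=(u_i+\rho_u)/2$, where $\rho_u^2=\frac1N\sum u_i^2$, and hence $2(Lu)_i=u_i^2-\rho_u^2$. If the same matrix is optimal for $v$, its symmetry gives $\sum v_i(u_i^2-\rho_u^2)=\sum u_i(v_i^2-\rho_v^2)$. This has probability zero when the convictions have a density.
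\end{remark}

The second estimate is a discrete, quantitative form of the uniqueness argument of Brezis and Oswald \cite{BO}. Put $\|v\|^2=\frac1N\sum_iv_i^2$.

\begin{lemma}\label{stab}
Let the coordinates of $y$ lie in a fixed compact subset of $(0,\infty)$, and set $r_i=(Ly)_i-f_{\omega_i}(y_i)$. Then the equilibrium satisfies $\|x-y\|\le C\|r\|$.
\end{lemma}

\Proof For any two positive vectors,
\begin{equation}\label{picone}
\sum_i(x_i^2-y_i^2)\Big(\frac{(Lx)_i}{x_i}-\frac{(Ly)_i}{y_i}\Big)
=\sum_{i<j}a_{ij}(x_iy_j-x_jy_i)^2\Big(\frac1{x_ix_j}+\frac1{y_iy_j}\Big)\ge0.
\end{equation}
Therefore $\sum\sigma_i(x_i+y_i)(x_i-y_i)^2\le\sum(x_i+y_i)|x_i-y_i||r_i|/y_i$, and the Cauchy--Schwarz inequality gives the claim.
\qed

\section{Construction of a common connectivity matrix}\label{s3}

A \emph{coupling} will mean a symmetric probability $\pi$ on $\Omega^2$ whose marginals are $\nu$. It is the law of an exchangeable pair $(\omega,\omega')$, which represents the types at the two ends of a link on a random topic. For any probability $\pi$ on $\Omega^2$, let
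$$
I(\pi)=\int w\log w\,d(\nu\otimes\nu)\qquad\text{if }d\pi=w\,d(\nu\otimes\nu),
$$
and let $I(\pi)=\infty$ if there is no such density. This functional is convex and weakly lower semicontinuous. For a coupling, it is the mutual information of the pair.

\begin{proposition}\label{code}
Let $y:\Omega\to(0,\infty)$ be continuous, let $d>0$, and let $\pi$ be a coupling with $I(\pi)<\infty$ such that, almost surely,
\begin{equation}\label{bal}
d\,\E_\pi[\,y(\omega)-y(\omega')\mid\omega\,]=f_\omega(y(\omega)).
\end{equation}
If $N\to\infty$ and $k/\log N\to\alpha<\infty$ with $\alpha I(\pi)<1$, there are matrices $A_N\in\mathcal A$, depending on the types, such that $\max_s|\M_s(A_N)-\E y|\to0$ in probability.
\end{proposition}

\Proof Let $w$ be a symmetric density of $\pi$ and fix $\gamma\in(\alpha I(\pi),1)$. For $i\ne j$, define
\begin{equation}\label{matrix}
W_{ij}=\prod_{s=1}^kw(\omega_i^s,\omega_j^s),\qquad
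a_{ij}=\frac d{N-1}\,W_{ij}\,\mathbf 1_{\{W_{ij}\le N^\gamma\}}.
\end{equation}
Put $y_i^s=y(\omega_i^s)$, and let $r^s$ be the residual of $y^s$ in Lemma \ref{stab}.

Condition on the $k$ types of agent $i$. Then $(Ly^s)_i$ is a sum of $N-1$ independent, identically distributed terms. Without the indicator in \eqref{matrix}, its mean would be exactly $f_{\omega_i^s}(y_i^s)$, by \eqref{bal} and $\int w(\omega,\cdot)\,d\nu=1$. The indicator changes the mean by at most $Cq_i$, where
$$
q_i=\E\big[W_{ij}\mathbf 1_{\{W_{ij}>N^\gamma\}}\mid\omega_i^1,\dots,\omega_i^k\big]\le1
$$
does not depend on $s$. Since $W_{ij}$ has conditional mean one, the conditional variance of $(Ly^s)_i$ is at most $CN^{\gamma-1}$. Hence
$$
\E\max_s\|r^s\|^2\le C\big(\E q_1+kN^{\gamma-1}\big).
$$

Now $\E q_1$ is the probability, under $\pi^{\otimes k}$, that a sum of $k$ independent copies of $\log w$ exceeds $\gamma\log N$. These copies are integrable with mean $I(\pi)$. By the law of large numbers and $k=O(\log N)$, their sum is $kI(\pi)+o(\log N)$ in probability. Thus $\E q_1\to0$, and Lemma \ref{stab} gives $\max_s\|x^s-y^s\|\to0$ in probability. Finally, $\E\max_s|\frac1N\sum_iy_i^s-\E y|^2\le Ck/N\to0$.
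\qed

\section{The critical number of topics}\label{s4}

We call a coupling \emph{admissible} if, for some $\tau>0$,
\begin{equation}\label{adm}
\E_\pi[\,z(\omega')-z(\omega)\mid\omega\,]=\tau g(\omega)\qquad\text{almost surely},
\end{equation}
and we define
$$
I^*=\inf\{I(\pi):\pi\text{ is admissible}\}.
$$
This is a convex minimization problem involving only $\nu$. We use the conventions $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$.

\begin{theorem}\label{main}
Assume that $\sigma u$ is not almost surely constant and that $I^*<\infty$. Let $N\to\infty$ and $k/\log N\to\alpha\in[0,\infty]$.
\begin{itemize}
\item[(i)] If $\alpha<1/I^*$, there are $A_N\in\mathcal A$, depending on the types, with $\max_s|\M_s(A_N)-\M^*|\to0$ in probability. In particular, $\HH\to\M^*$ in probability.
\item[(ii)] If $\alpha>1/I^*$, there is $\delta>0$ such that $\mathbb P(\HH\le\M^*-\delta)\to1$.
\end{itemize}
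\end{theorem}

\Proof For (i), choose an admissible $\pi$ with $I(\pi)<\infty$ and $\alpha I(\pi)<1$. Apply Proposition \ref{code} with $y=z$ and $d=1/\tau$, and then Lemma \ref{square}.

For (ii), we extract a coupling from a nearly optimal network. A few exceptional agents could carry almost all the weight of the network, so they must first be eliminated.

\medskip\noindent\emph{Step 1: typical agents.} We measure distances between probabilities in the Wasserstein metric of order one. The set $\mathcal K$ of all probabilities on $\Omega^2$ with $I(\pi)\le1/\alpha$ is convex and compact. Consider the empirical measures
$$
\nu_i=\frac1k\sum_s\delta_{\omega_i^s},\qquad \pi_{ij}=\frac1k\sum_s\delta_{(\omega_i^s,\omega_j^s)}.
$$
Given $\varepsilon>0$, call agent $i$ \emph{typical} if $\operatorname{dist}(\nu_i,\nu)<\varepsilon$ and $\operatorname{dist}(\pi_{ij},\mathcal K)<\varepsilon$ for every $j\ne i$.

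Sanov's theorem \cite[Theorem 6.2.10]{DZ} gives $\limsup_k\frac1k\log\mathbb P(\pi_{12}\in F)\le-\inf_FI$ for every closed set $F$. For $F=\{\pi:\operatorname{dist}(\pi,\mathcal K)\ge\varepsilon\}$, compactness and lower semicontinuity give $\inf_FI>1/\alpha$. Thus $\mathbb P(\pi_{12}\in F)=o(1/N)$. Also $\nu_1\to\nu$ in probability, because $k\to\infty$. By a union bound and Markov's inequality, the event $E_\varepsilon$ that at most $\varepsilon N$ agents are not typical has probability tending to one.

It suffices to show that, for some $\varepsilon>0$, every array of types in $E_\varepsilon$, of any size, satisfies $\HH\le\M^*-\varepsilon$. Suppose not. Along a sequence $\varepsilon\to0$, there are then arrays in $E_\varepsilon$ and matrices with $\frac1k\sum_s\M_s(A)>\M^*-\varepsilon$. All limits below refer to this sequence.

\medskip\noindent\emph{Step 2: elimination of exceptional agents.} On $E_\varepsilon$, the empirical law of all the types is within $C\varepsilon$ of $\nu$. Since $z$ and $g$ are Lipschitz, Lemma \ref{square} yields
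$$
\frac1{Nk}\sum_{i,s}\big(x_i^s-z(\omega_i^s)\big)^2\le C\varepsilon.
$$
Let $G$ be the set of typical agents for which
\begin{equation}\label{good}
\frac1k\sum_s\big(x_i^s-z(\omega_i^s)\big)^2\le\sqrt\varepsilon.
\end{equation}
Then $|G|/N\to1$. We remove the other agents one at a time by Kron reduction. In a system $Lx^s=h^s$, an agent $l$ with $d_l=\sum_ja_{lj}>0$ is eliminated by the substitutions
$$
a_{ij}\mapsto a_{ij}+\frac{a_{il}a_{jl}}{d_l}\quad(i\ne j),\qquad h_i^s\mapsto h_i^s+\frac{a_{il}}{d_l}h_l^s.
$$
An agent with $d_l=0$ is simply deleted. The remaining coordinates of $x^s$ solve the new system, whose matrix is symmetric, nonnegative and the same for all topics.

At the end, the original right-hand side of each removed agent, which is bounded by $C$, has been distributed over $G$ with nonnegative weights of sum at most one. Together with \eqref{good}, this shows that the final matrix $(\tilde a_{ij})$ satisfies
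\begin{equation}\label{kron}
\sum_{j\in G}\tilde a_{ij}(x_j^s-x_i^s)=g(\omega_i^s)+r_i^s\quad(i\in G),\qquad
\frac1{Nk}\sum_{i\in G}\sum_s|r_i^s|\to0.
\end{equation}

\medskip\noindent\emph{Step 3: the limit coupling.} Multiply \eqref{kron} by $\varphi(\omega_i^s)/(Nk)$, with $\varphi$ Lipschitz, and sum. This gives
\begin{equation}\label{test}
\frac1N\sum_{i,j\in G}\tilde a_{ij}\Big(\int\varphi(\omega)\big(z(\omega')-z(\omega)\big)\,d\pi_{ij}+O(\varepsilon^{1/4})\Big)=\E[\varphi g]+o(1),
\end{equation}
where the error on the left is uniform in $i,j$ by \eqref{good}. Put $D=\frac1N\sum_{i,j\in G}\tilde a_{ij}$. Taking $\varphi=g$ and using $\E g^2>0$, we see that $D$ is eventually bounded away from zero. Along a subsequence,
$$
\frac1D\to\tau\in[0,\infty),\qquad \frac1{ND}\sum_{i,j\in G}\tilde a_{ij}\pi_{ij}\to\pi.
$$
The measure $\pi$ is symmetric. The agents of $G$ are typical and the distance to a convex set is convex, so $\pi$ has marginals $\nu$ and belongs to $\mathcal K$. Dividing \eqref{test} by $D$ shows that $\pi$ satisfies \eqref{adm}, possibly with $\tau=0$.

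Take an admissible $\pi_0$ with $I(\pi_0)<\infty$. For $0<t<1$, the coupling $(1-t)\pi+t\pi_0$ is admissible, whence $I^*\le(1-t)/\alpha+tI(\pi_0)$. Letting $t\to0$ contradicts $\alpha>1/I^*$.
\qed

\begin{remark}
The hypothesis $I^*<\infty$ corresponds to the attainability criterion of \cite{RT}. Suppose that there are finitely many types, with probabilities $\nu_l>0$ and ideal opinions $z_1<z_2<\cdots$, and put $S_n=\sum_{l\le n}\nu_lg_l$. Then $I^*<\infty$ if and only if all $S_n\ge0$. For necessity, integrate \eqref{adm} over the first $n$ types. For sufficiency, give mass $\tau S_n/(z_{n+1}-z_n)$ to each of the pairs $(n,n+1)$ and $(n+1,n)$, with $\tau$ small, and complete the marginals on the diagonal.
\end{remark}

\section{Communities with equal stubbornness}\label{s5}

From now on, $\sigma$ is constant and $u$ is not almost surely constant. Dividing $A$ by $\sigma$, we take $\sigma=1$ and regard $\nu$ as the law of $u$ on an interval $[u_-,u_+]$. Then $\rho^2=\E u^2$, and admissibility means that
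\begin{equation}\label{adm1}
\E_\pi[\,u'-u\mid u\,]=t(\rho^2-u^2)\qquad\text{for some }t>0.
\end{equation}

We shall need to adjust the drift of a coupling without changing its marginals. Given a bounded nonconstant function $y$ and a bounded function $e$ with $\E e=0$, put $h=(y-\E y)/\operatorname{Var}y$ and
$$
\eta_{y,e}(u,v)=e(u)h(v)+h(u)e(v)-\E[ey]\,h(u)h(v).
$$
This kernel is symmetric, and
\begin{equation}\label{eta}
\int\eta_{y,e}(u,v)\,d\nu(v)=0,\qquad\int\eta_{y,e}(u,v)y(v)\,d\nu(v)=e(u),\qquad|\eta_{y,e}|\le C\sup|e|.
\end{equation}
Here $C$ depends only on upper bounds for $|y|$ and $1/\operatorname{Var}y$.

\begin{theorem}\label{equal}
For equal stubbornness and nonconstant convictions, the following hold.
\begin{itemize}
\item[(i)] $I^*<\infty$, so Theorem \ref{main} applies.
\item[(ii)] $I^*=0$ if and only if $\nu$ is supported on two points.
\item[(iii)] Let $u=\mu+\varepsilon\xi$, where $\mu>0$ and $\xi$ is a fixed bounded variable of mean $0$ and variance $1$. As $\varepsilon\to0^+$,
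$$
I^*=\frac{\E\xi^4-(\E\xi^3)^2-1}{4\mu^2}\,\varepsilon^2+O(\varepsilon^3).
$$
\end{itemize}
\end{theorem}

\Proof (i) Let $t=1/(4u_+)$ and $w_0(u,v)=t(u+v)$. This kernel has the required drift, because $\int w_0(u,v)(v-u)\,d\nu(v)=t(\rho^2-u^2)$. Its marginal density falls short of one by $p(u)=1-t(u+\E u)\ge1/2$. Partition $[u_-,u_+]$ into finitely many intervals $J$ of length at most $\varepsilon$, and set
$$
w_1(u,v)=\sum_{J:\,\nu(J)>0}\frac{p(u)p(v)\mathbf 1_J(u)\mathbf 1_J(v)}{\int_Jp\,d\nu}.
$$
Then $w_0+w_1$ is the density of a coupling. The extra drift $e(u)=\int w_1(u,v)(v-u)\,d\nu(v)$ satisfies $|e|\le\varepsilon$, and $\E e=0$ by symmetry. Take $y(u)=u$. Since $w_0\ge2tu_-$, the function $w_0+w_1-\eta_{y,e}$ is positive for small $\varepsilon$. By \eqref{eta}, it is a bounded admissible density.

(ii) If $u\in\{v_1,v_2\}$, then $\rho^2-u^2=(v_1+v_2)(\E u-u)$, so $\nu\otimes\nu$ is admissible. Conversely, recall Pinsker's inequality $\int|w-1|\,d(\nu\otimes\nu)\le\sqrt{2I(\pi)}$. If $I^*=0$, it shows that $\E u-u$ is a limit in $L^1(\nu)$ of multiples of $\rho^2-u^2$, and hence is such a multiple. The resulting polynomial equation has at most two roots.

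(iii) The function $q(\xi)=\xi^2-(\E\xi^3)\xi-1$ is orthogonal to $1$ and $\xi$, and $\Delta:=\E q^2=\E\xi^4-(\E\xi^3)^2-1$. With $t_0=1/(2\mu+\varepsilon\E\xi^3)$, condition \eqref{adm1} becomes
$$
\E_\pi[\xi'\mid\xi]=(1-t/t_0)\,\xi-t\varepsilon\,q(\xi).
$$
Under the product law, $\Theta=-q(\xi)\xi'-\xi q(\xi')$ has mean $0$ and variance $2\Delta$. For small $\varepsilon$, the density $1+t_0\varepsilon\Theta$ is admissible with $t=t_0$, and its information is $t_0^2\Delta\varepsilon^2+O(\varepsilon^3)$.

For the lower bound it is enough to consider admissible $\pi$ with $I(\pi)\le C\varepsilon^2$. Pinsker's inequality gives $1-t/t_0=\E_\pi[\xi\xi']=O(\varepsilon)$. Moreover, $\E_\pi\Theta=2t\varepsilon\Delta$. By Jensen's inequality,
$$
I(\pi)\ge t_0\varepsilon\,\E_\pi\Theta-\log\E_{\nu\otimes\nu}\exp(t_0\varepsilon\Theta)=t_0^2\Delta\varepsilon^2+O(\varepsilon^3).
$$
\qed

\noindent{\bf Example. } For convictions uniform on $[1-h,1+h]$, we get $I^*=h^2/15+O(h^3)$. For small $h$, the critical number of topics is therefore about $15h^{-2}\log N$.

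\section{Networks chosen without knowing the convictions}\label{s6}

In this section and the next, we also assume that $u_+\le5u_-$. Multiplying $u$, $x$ and $A$ by a common factor, we may suppose that $u\in[1,5]$.

We first describe the uniform complete graph $a_{ij}=d/N$. For $d\in\mathbb R$ and $\beta\ge0$, the largest root of $x(u-x)=dx-\beta$ is
$$
X_{d,\beta}(u)=\frac{u-d+R_{d,\beta}(u)}2,\qquad R_{d,\beta}(u)=\sqrt{(u-d)^2+4\beta}.
$$
For $d,m>0$, the number $X_{d,dm}(u)$ lies between $u$ and $m$, strictly if $u\ne m$. The function $m\mapsto\E X_{d,dm}$ is positive and strictly concave. Hence it has a unique positive fixed point $m(d)$, which lies in $(1,5)$, and its slope $d\,\E[1/R]$ there is less than one. Implicit differentiation gives
$$
\big(1-d\,\E[1/R]\big)\,m'(d)=\E[(m-X)/R]=-\operatorname{Cov}(X,1/R).
$$
On $[1,5]$, the function $X$ is increasing, while $R$ is increasing if $d\le1$ and decreasing if $d\ge5$. So $m'(d)>0$ for $d\le1$ and $m'(d)<0$ for $d\ge5$. Therefore
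$$
\M_0:=\max_{d>0}m(d)
$$
is attained at some $d\in(1,5)$. We fix this $d$ and write
$$
m=\M_0,\qquad\beta=dm>1,\qquad c=X_{d,\beta},\qquad R=R_{d,\beta},\qquad\kappa=\frac1{\E[1/R]}-d>0.
$$
We have $c\ge1$ and
\begin{equation}\label{crit}
c(u-c)=d(c-m),\qquad\E c=m,\qquad\operatorname{Cov}(c,1/R)=0,\qquad R=c+\beta/c.
\end{equation}

The next lemma compares a random agent with a deterministic agent whose reaction term is $\kappa(m-x)$. A similar effective linear site is used in the coherent potential approximation \cite{Sov}.

\begin{lemma}\label{line}
For all $d'\in\mathbb R$ and $\beta'\ge0$, the function $Y=X_{d',\beta'}$ satisfies
$$
\Psi:=\E[\,Y(u-Y)-\kappa(m-Y)\,]\le0.
$$
\end{lemma}

\Proof Put $e=Y-c$, $Z=(R+e)e$ and $P=(d+\kappa)/R-1$. By \eqref{crit} and the choice of $\kappa$, the function $P$ is orthogonal to $1$ and $c$. Expanding around $c$ and using $u-2c=d-R$, we find
\begin{equation}\label{psi}
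\Psi=\E[(d+\kappa-R)e-e^2]=\E[PZ]-(d+\kappa)\,\E[e^2/R].
\end{equation}
The same expansion gives $Y(u-Y)=dY-\beta-Z$. Hence $Z=(d-d')Y+\beta'-\beta$ is an affine function of $Y$.

We work in $L^2(\nu)$ modulo constants. There the norm $|\cdot|_*$ is the standard deviation, and $|v\wedge v'|_*$ denotes the area of the parallelogram spanned by $v$ and $v'$. Since $Z\wedge(c+e)=0$, we have $Z\wedge c=-(Z-\lambda e)\wedge e$ for every number $\lambda$. Let $\lambda$ be the midpoint and $\Lambda$ the half-length of the range of $R+e$ on $[1,5]$. Then $|Z-\lambda e|\le\Lambda|e|$ pointwise, so $|Z\wedge c|_*\le\Lambda\E e^2$. As $P$ is orthogonal to $c$,
\begin{equation}\label{PZ}
\E[PZ]\le\frac{|P|_*}{|c|_*}\,|Z\wedge c|_*\le(d+\kappa)\,\ell\Lambda\,\E e^2.
\end{equation}
Here $\ell$ is the Lipschitz constant of $1/R=c/(c^2+\beta)$ as a function of $c\ge1$, that is,
$$
\ell=\sup_{c\ge1}\frac{|c^2-\beta|}{(c^2+\beta)^2}=\max\Big\{\frac1{8\beta},\frac{\beta-1}{(\beta+1)^2}\Big\}\le\frac18.
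$$

Since $|u-d|\le4$, we have $2\sqrt\beta\le R\le2\sqrt{4+\beta}$. Also $2(R+e)=R+R_{d',\beta'}+d-d'$, and $R_{d',\beta'}$ is $1$-Lipschitz. Thus $2\Lambda\le2+\sqrt{4+\beta}-\sqrt\beta$. By \eqref{psi} and \eqref{PZ}, it remains to check that $\ell\Gamma\le1$, where
$$
\Gamma=\sqrt{4+\beta}\,\big(2+\sqrt{4+\beta}-\sqrt\beta\big)=2\sqrt{4+\beta}+\frac4{1+\sqrt{\beta/(4+\beta)}}.
$$
If $1\le\beta\le2$, then $\Gamma\le2\sqrt6+3<8$, which suffices. If $\beta\ge2$, put $v=\beta-1$. The inequality between arithmetic and geometric means, used twice, gives
$$
\Gamma\le3+\frac{4+\beta}3+(6-2\sqrt3)<7.21+\frac v3<4+2\sqrt{\frac83}+\frac v3\le4+v+\frac4v=\frac1\ell.
$$
\qed

\begin{theorem}\label{blind}
Assume that $\sigma\equiv1$ and that $u_1,\dots,u_N$ are independent, with a common nonconstant law on $[1,5]$. For every deterministic $A\in\mathcal A$, the equilibrium satisfies
$$
\E x_i\le\M_0,\qquad i=1,\dots,N.
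$$
For the uniform complete graph $a_{ij}=d/N$, we have $\E|\frac1N\sum_ix_i-\M_0|\le CN^{-1/2}$.
\end{theorem}

\Proof For $S\subset\{1,\dots,N\}$, let $x^S$ solve
$$
(Lx)_i=x_i(u_i-x_i)\quad(i\in S),\qquad(Lx)_i=\kappa(m-x_i)\quad(i\notin S).
$$
The constants $1$ and $5$ are a subsolution and a supersolution, so there is a solution in $[1,5]^N$. It is unique by \eqref{picone}, because each reaction term divided by $x_i$ is strictly decreasing. For $S=\emptyset$ it is the constant $m$, and for the full set it is the equilibrium. It therefore suffices to prove that adding an agent $j$ to $S$ cannot increase the expectation of any coordinate.

Write $y=x^S$ and $x=x^{S\cup\{j\}}$, and condition on $(u_i)_{i\in S}$, which determines $y$. Let $J=L+\operatorname{diag}(v_i)$, where $v_i=2y_i-u_i$ on $S$ and $v_i=\kappa$ elsewhere. Then $(Jy)_i$ equals $y_i^2$ on $S$ and $\kappa m$ elsewhere. A matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is a nonsingular M-matrix: it and all its principal submatrices have nonnegative inverses with positive diagonal \cite[Chapter 6]{BP}. Put $B=J^{-1}$.

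By concavity of the reaction terms,
\begin{equation}\label{lin}
(J(x-y))_i\le0\quad(i\ne j),\qquad(J(x-y))_j=x_j(u_j-x_j)-\kappa(m-x_j).
\end{equation}
Applying the $j$th row of $B$, we obtain $x_j(u_j-x_j)\ge d'x_j-\beta'$, where
$$
d'=\frac1{B_{jj}}-\kappa,\qquad\beta'=\frac{y_j}{B_{jj}}-\kappa m.
$$
These numbers do not depend on $u_j$, and $\beta'\ge0$ because $y_j=(BJy)_j\ge B_{jj}\kappa m$. Hence $x_j\le Y(u_j)$, with $Y=X_{d',\beta'}$. Lemma \ref{line} reads $(d'+\kappa)\E Y\le\beta'+\kappa m$, that is, $\E Y\le y_j$. So the conditional mean of $x_j-y_j$ is nonpositive.

To treat the other agents, set $\zeta_i=x_i-y_i-(x_j-y_j)B_{ij}/B_{jj}$. Then $\zeta_j=0$, and $(J\zeta)_i\le0$ for $i\ne j$ by \eqref{lin}. Inverting the principal submatrix that omits $j$ gives $\zeta\le0$. Thus
$$
x_i-y_i\le\frac{B_{ij}}{B_{jj}}(x_j-y_j),
$$
and averaging over $u_j$ completes the comparison.

For the complete graph, the vector $(c(u_i))_i$ has the constant residual $d\big(m-\frac1N\sum_jc(u_j)\big)$, by \eqref{crit}. Lemma \ref{stab} gives the last assertion.
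\qed

\section{Beyond the critical number of topics}\label{s7}

We return to matrices chosen with full knowledge of the convictions.

\begin{theorem}\label{tri}
Assume that $\sigma\equiv1$ and that the convictions have a nonconstant law on $[1,5]$. Let $N\to\infty$ and $k/\log N\to\alpha\in[0,\infty]$.
\begin{itemize}
\item[(i)] (Few topics) If $\alpha<1/I^*$, then $\HH\to\M^*$ in probability.
\item[(ii)] (Intermediate regime) If $1/I^*<\alpha<\infty$, there is $\delta>0$ such that
$$\mathbb P(\M_0+\delta\le\HH\le\M^*-\delta)\to1.$$
\item[(iii)] (Many topics) If $\alpha=\infty$, then $\HH\to\M_0$ in probability, and the uniform complete graph $a_{ij}=d/N$ attains this limit.
\end{itemize}
\end{theorem}

\Proof Part (i) and the upper bound in (ii) follow from Theorems \ref{main} and \ref{equal}.

For the lower bound in (ii), take expectations in \eqref{sq} with $x=c$. This gives $\M^*-\M_0=\E(c-z)^2/\rho$. If $c=z$ almost surely, then $\nu\otimes\nu$ is admissible by \eqref{crit}, whereas $I^*>0$ in case (ii). Hence $\M_0<\M^*$.

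For $0<t<1$, let $v=(1-t)c+tz$. By concavity, $\E[v(u-v)]\ge0$, so $\lambda=\E[uv]/\E v^2\ge1$. The function $y=\lambda v$ satisfies $\E[y(u-y)]=0$ and $\E y>\M_0$, and it tends uniformly to $c$ as $t\to0$. Therefore
$$
e=y-\E y-y(u-y)/d
$$
has mean zero and, by \eqref{crit}, tends uniformly to zero. By \eqref{eta}, for small $t$ the function $1+\eta_{y,e}$ is the density of a coupling that satisfies \eqref{bal} and $\alpha I(\pi)<1$. Proposition \ref{code} gives the lower bound.

For (iii), we need a law of large numbers that is uniform over $\mathcal A$. The map $\Phi_u(x)=x+x(u-x)/10$ is increasing and $\frac32$-Lipschitz on $[0,5]$, and it preserves $[1,5]$. The matrix $K=(\mathrm{Id}+L/10)^{-1}$ is stochastic, and the equilibrium $x$ is a fixed point of the iteration
$$
x_i^{(n+1)}=\sum_jK_{ij}\Phi_{u_j}(x_j^{(n)}),\qquad x_i^{(0)}=1.
$$
For $0\le\theta\le1$ and $v\in[1,5]$,
$$
\Phi_u(\theta v)=\theta\Phi_u(v)+\frac{\theta(1-\theta)v^2}{10}\ge\theta\Big(1+\frac{1-\theta}{50}\Big)\Phi_u(v).
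$$
By induction, $\theta_nx\le x^{(n)}\le x$, where $\theta_0=1/5$ and $\theta_{n+1}=\theta_n(1+(1-\theta_n)/50)$. The sequence $\theta_n$ tends to one and does not depend on $N$ or $A$.

Define classes of functions of ${\bf u}\in[1,5]^N$ as follows. Let $\mathcal F_0=\{1\}$, and let $\mathcal F_{n+1}$ be the convex hull of the functions $\Phi_{u_j}(F({\bf u}))$, with $j\le N$ and $F\in\mathcal F_n$. For every $A$, the mean of $x^{(n)}$ belongs to $\mathcal F_n$. Fix the conviction vectors ${\bf u}^1,\dots,{\bf u}^k$, take independent uniform signs $\epsilon_s$, and put
$$
r_n=\E_\epsilon\sup_{F\in\mathcal F_n}\frac1k\sum_s\epsilon_sF({\bf u}^s),\qquad
Z_j=\sup_{F\in\mathcal F_n}\frac1k\sum_s\epsilon_s\Phi_{u_j^s}(F({\bf u}^s)).
$$
Then $r_0=0$ and $r_{n+1}=\E_\epsilon\max_jZ_j$.

The contraction lemma \cite[Lemma 26.9]{SB} states that applying a $\lambda$-Lipschitz map to each coordinate multiplies such a Rademacher average by at most $\lambda$. Thus $\E_\epsilon Z_j\le\frac32r_n$. Changing one sign changes $Z_j$ by at most $10/k$, so the bounded differences inequality \cite[Section 6.1]{BLM} gives $\log\E_\epsilon\exp(t(Z_j-\E_\epsilon Z_j))\le25t^2/(2k)$ for all $t$. Bounding the maximum by a sum of exponentials, we get
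$$
r_{n+1}\le\tfrac32r_n+5\sqrt{2(\log N)/k},\qquad\text{hence}\qquad r_n\le C_n\sqrt{(\log N)/k}.
$$

By symmetrization \cite[Lemma 26.2]{SB}, $\E\sup_{F\in\mathcal F_n}\big(\frac1k\sum_sF({\bf u}^s)-\E F\big)\le2\E r_n$. Combining this with $x^{(n)}\le x\le x^{(n)}+5(1-\theta_n)$ and Theorem \ref{blind}, we obtain
$$
\E\HH\le\M_0+2C_n\sqrt{(\log N)/k}+5(1-\theta_n).
$$
Letting $N\to\infty$ and then $n\to\infty$ gives $\limsup\E\HH\le\M_0$. On the other hand, the complete graph and Theorem \ref{blind} give $\E(\M_0-\HH)_+\le CN^{-1/2}$. Hence $\E|\HH-\M_0|\to0$.
\qed

\section{Conclusions and remarks}\label{s8}

We have studied the optimization of the mean opinion when independent topics share one network. The results are the following.

\begin{itemize}
\item Critical number of topics: if $\sigma u$ is nonconstant and $I^*<\infty$, the {\bf HMO} is asymptotically attainable on all topics below the threshold $(\log N)/I^*$, by the matrix \eqref{matrix}. It is not attainable above the threshold.
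\item Two conviction values are exceptional: for equal stubbornness, $0<I^*<\infty$ as soon as the law of the convictions has at least three points in its support.
\item Return to uniform connectivity: for equal stubbornness and convictions within a factor of five, knowing the convictions brings no asymptotic advantage over the best uniform complete graph when $k\gg\log N$. With at least three conviction values, it does bring an advantage when $k/\log N$ has a finite limit.
\end{itemize}

Two questions remain open. We have not determined the limit of $\HH$ in the intermediate regime of Theorem \ref{tri}. We also do not know whether Theorem \ref{blind} holds for every compactly supported positive law. The factor five is essential to our proof only in Lemma \ref{line}, and Theorems \ref{main} and \ref{equal} do not depend on it.

\end{document}
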